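# A Critic Needs Logarithmically Many Outputs: Separating Distributional from Value-Based RL in Regular Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a deterministic MDP, the return distribution of a reference policy determines the optimal KL-regularized policy. The algorithm $Q\sharp$ learns this distribution under realizability alone, but its guarantee can be exponential in the horizon. It also leaves open whether a distribution is worth much more than the soft value computed from it. We show that it can be worth exponentially more.

Call an MDP *regular* if, along most optimal trajectories, the moment generating functions of the reference return have boundedly many complex zeros in a fixed neighborhood of the range of tilts. Let $S$ be proportional to the product of the horizon $H$, the number of actions and the reward-to-temperature ratio. In regular MDPs, realizability of $O(\log S)$ return moments lets us learn the optimal policy to constant accuracy, up to a term for irregular trajectories, with $S^{O(\log S)}\log|\mathcal F|$ episodes. No coverage, completeness or eluder condition is used, and the exponent $\log S$ is optimal.

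In contrast, a learner whose class realizes the optimal soft $Q$-function, together with a small multiple of $\log H$ other soft values or moments, can need $e^{\Omega(\sqrt H)}$ episodes on regular MDPs with $S=\mathrm{poly}(H)$. Both lower bounds use unknown transitions. The second also uses a fresh prompt in each episode and an inverse-polynomial fraction of irregular prompts.

## 1 Introduction

Value-based post-training steers a frozen reference policy $\pi^{\rm ref}$ with a learned critic. Zhou et al. [1] proposed a *distributional* critic. Their algorithm $Q\sharp$ fits the law $Z^\star$ of the reward-to-go under $\pi^{\rm ref}$ and reads off the optimal soft value $Q^{\star,\eta}=\eta\ln\mathbb E\,e^{Z^\star/\eta}$. Because the target is fixed, realizability is the only requirement on the function class.

This leaves two questions. First, the bound in [1] contains the envelope $\exp((V^{\max}-Q^{\star,\eta})/\eta)$. It is exponential in $H$ even when the reward just counts correct tokens. Can a critic trained on reference rollouts lead to behavior that the reference policy almost never shows? Second, the policy uses only one number from each predicted distribution. The known statistical benefits of distributional RL are small-loss and variance-dependent refinements [1–3]. Could a critic that predicts only that number do nearly as well?

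We answer both questions through the dependence of the soft value on the temperature. Reference rollouts reveal the soft value under very weak tilts. When the return's moment generating function has few complex zeros, this information can be continued analytically to the target tilt. This is the principle behind Barvinok's interpolation method [4]. The continuation needs logarithmically many moments, and we prove that a learner with much less information can be exponentially slower. Our contributions, all for deterministic MDPs, are as follows:

1. We give $\mathsf{MQ}$, which keeps the roll-in/roll-out scheme of $Q\sharp$ and changes how the policy is read from the critic (Section 2.2).
2. If the generating functions met by the optimal policy have at most $m$ nearby zeros, $\mathsf{MQ}$ needs $O((m+1)\log S)$ realizable moments and $S^{O((m+1)\log S)}\log|\mathcal F|$ episodes for constant accuracy (Theorem 2).
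3. At $m=0$, with unknown transitions and an $H^{-2}$ fraction of exceptional prompts, any $(\ln H)/20$ soft values and moments leave the episodic problem exponentially hard. This holds even if they include $Q^{\star,\eta}$ (Theorem 3). The number of outputs a critic needs on this class is therefore $\Theta(\log H)$.
4. At $m=0$, with unknown transitions and an exponentially small exceptional probability, every algorithm needs $S^{\Omega(\log S)}$ episodes in the worst case, even when all of $Z^\star$ is realizable (Theorem 4).

## 2 Method

### 2.1 Preliminaries

We use the model of [1]. An episode begins with a random prompt $x_1$ and lasts $H$ steps. There are $A$ actions, and each state includes its time index. The learner knows $\pi^{\rm ref}$ and the reward function. The value of a policy is

$$V^{\pi,\eta}=\mathbb E_\pi\sum_{h=1}^H\Big[r(x_h,y_h)-\eta\,\mathrm{KL}\big(\pi(x_h)\,\|\,\pi^{\rm ref}(x_h)\big)\Big].$$

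**Assumption 1.** Transitions are deterministic, and rewards-to-go lie in $[0,V^{\max}]$ with $V^{\max}\ge\eta$.

Put $B=V^{\max}/\eta$ and $S=2ABH$. Let $Z^\star(x,y)$ be the reward-to-go when $y$ is played at $x$ and $\pi^{\rm ref}$ is followed afterwards. For $t\in\mathbb C$ define

$$M_{x,y}(t)=\mathbb E\exp\big(tZ^\star(x,y)/\eta\big).$$

By the known formula recalled in [1, Section 2.1],

$$Q^{\star,\eta}(x,y)=\eta\ln M_{x,y}(1),\qquad \pi^\star(y\mid x)\propto\pi^{\rm ref}(y\mid x)\,M_{x,y}(1).$$

Write $\mathbb P_\pi$ for the law of a trajectory under $\pi$. Telescoping the soft Bellman equations gives

$$V^{\star,\eta}-V^{\pi,\eta}=\eta\,\mathbb E_\pi\sum_{h=1}^H\mathrm{KL}\big(\pi(x_h)\,\|\,\pi^\star(x_h)\big).\tag{1}$$

**Regularity.** Fix $\omega\in(0,1]$ and let $\Omega=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<\omega\}$. Constants in our upper bounds depend only on $\omega$. A state $x$ is *$m$-regular* if, for every action $y$, the function $M_{x,y}$ has at most $m$ zeros in $\Omega$, counted with multiplicity.

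**Assumption 2 ($(m,\delta)$-regularity).** With probability at least $1-\delta$ under $\pi^\star$, all of $x_1,\dots,x_H$ are $m$-regular.

Every instance is $(\lfloor 6B\rfloor,0)$-regular. Indeed, $M(0)=1$ and $|M(t)|\le e^{B|t|}$, so Jensen's formula on the circle $|t|=2e$ allows at most $2eB$ zeros in $|t|<2$. Thus $m$ is a complexity parameter of the instance.

The cost of a mistake at an irregular state is measured by

$$\kappa=\min\Big\{2B,\ \sup\ln\frac1{\pi^\star(y\mid x)}\Big\}.$$

The supremum is over states $x$ that are not $m$-regular and actions $y$ in the support of $\pi^{\rm ref}(x)$. We set $\kappa=0$ if there are no such states.

**The oracle.** Let $\mu^\star(x,y)\in[0,1]^d$ have coordinates $\mathbb E(Z^\star(x,y)/V^{\max})^j$ for $j=1,\dots,d$. Before iteration $k$, an online oracle outputs a predictor $\hat\mu^k$ with values in $[0,1]^d$. It then receives a pair $(x^k,y^k)$ and a sample of $Z^\star(x^k,y^k)$. We assume that

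$$\mathbb E\sum_{k=1}^K\big\|\hat\mu^k(x^k,y^k)-\mu^\star(x^k,y^k)\big\|_\infty^2\le\mathrm{Est}(K).\tag{2}$$

If $\mu^\star$ lies in a finite class $\mathcal F$, exponential weights with the square loss on each coordinate gives $\mathrm{Est}(K)\le2d\ln|\mathcal F|$ [5, Chapter 3]. The maximum-likelihood oracle of [1] also qualifies. By Pinsker's inequality, the moments of its predictions satisfy (2) with half of its expected regret.

### 2.2 Algorithm $\mathsf{MQ}$

> **Algorithm 1: $\mathsf{MQ}$**
>
> For $k=1,\dots,K$:
> 1. Receive $\hat\mu^k$ and set $\pi^k(y\mid x)\propto\pi^{\rm ref}(y\mid x)\exp\big(\mathsf{Read}(\hat\mu^k(x,y))\big)$.
> 2. Draw $h$ uniformly from $[H]$ and roll in with $\pi^k$ to $x_h$.
> 3. Play a uniform action $y_h$ and finish the episode with $\pi^{\rm ref}$.
> 4. Give $(x_h,y_h)$ and the observed reward-to-go to the oracle.
>
> Output $\hat\pi=\pi^k$ for a uniformly random $k\in[K]$.

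**The readout.** Let $\varphi$ be the conformal map from the unit disk onto $\Omega$ with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry it is real on $(-1,1)$. Put $u_1=\varphi^{-1}(1)\in(0,1)$ and $r=(1+u_1)/2$. For a power series $f$, write $f_j$ for its $j$th coefficient and $\|f\|_1=\sum_j|f_j|$.

Given estimated moments $\hat\mu$, form the series

$$\hat G(u)=1+\sum_{j=1}^d\hat\mu_j\frac{(B\varphi(u))^j}{j!},\qquad \hat L=\hat G'/\hat G.$$

Then find real polynomials $U$ of degree at most $m$ and $W$ of degree less than $d$ such that

$$\begin{gathered}\|U\|_1\le2^m,\qquad U\ge(c_0/B)^m\ \text{ on }[0,u_1],\\ |W_j|\le\Gamma r^{-j},\qquad|W_j-(U\hat L)_j|\le2^m\zeta\qquad(0\le j<d).\end{gathered}\tag{3}$$

Here $\Gamma=2^m(2m+4B)/(1-r)^2$ and $\zeta=d(6B)^d\xi$. The constant $c_0$ and the tolerance $\xi$ are fixed in Lemma 5. Define $\mathsf{Read}(\hat\mu)$ to be $\int_0^{u_1}W/U$, clipped to $[0,B]$. If (3) is infeasible, return $0$.

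Problem (3) is convex and has $m+d+1$ variables. It does not involve the state space or the function class. For $m=0$ it is solved by clipping the coefficients of $\hat L$.

**Comparison with CD and $Q\sharp$.** Controlled decoding (CD) [6] keeps only the first moment of $Z^\star$, which biases the policy. $Q\sharp$ exponentiates the whole estimated distribution, including tails that the data do not constrain. $\mathsf{MQ}$ uses only the first $d$ moments and lets regularity determine the rest.

## 3 Examples

**Independent subtasks.** Suppose that from each state-action pair, the return is a constant plus any number of independent terms in $[0,R_0]$. The generating function of each term has positive real part when $|\operatorname{Im}t|<\pi\eta/(2R_0)$. So the MDP is $(0,0)$-regular with $\omega=\min\{1,\pi\eta/(2R_0)\}$, however many terms there are.

**Interacting checks.** Let $\pi^{\rm ref}$ be uniform on $\{\pm1\}^H$. Let the terminal reward be a polynomial $f=\sum_I\alpha_I\prod_{i\in I}y_i$, and put $L(f)=\max_i\sum_{I\ni i}|\alpha_I|$. Barvinok [7, Theorem 1.2] proved that $\mathbb E\,e^{\lambda f}\ne0$ for complex $\lambda$ with $|\lambda|\le0.55/(L(f)\sqrt{\deg f})$. Fixing a prefix increases neither $L(f)$ nor the degree. Hence $\eta\ge2L(f)\sqrt{\deg f}$ gives $(0,0)$-regularity with $\omega=0.1$.

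**An unstructured component.** Adding an arbitrary independent term in $[0,R_1]$ to either return adds at most $6R_1/\eta$ zeros, by Jensen's formula. Thus $m$ depends on the size of this term and not on the total reward.

## 4 Theory

### 4.1 The plug-in readout can be exponentially slow

**Proposition 1.** Consider $H$ uniform binary tokens, a terminal reward equal to the number of ones, and $\eta=1$. This MDP is $(0,0)$-regular. For large $H$ and $K\le e^{H/10}/(2H)$, there is a maximum-likelihood oracle with regret at most $1$ under which every iterate of $Q\sharp$ is $\Omega(H)$-suboptimal.

*Proof.* Regularity is the first example above. Let the oracle always output the mixture that draws from $Z^\star$ with probability $1-e^{-H/10}$ and equals $H$ otherwise. Its regret on $HK$ samples is at most $2HKe^{-H/10}\le1$.

For $h\le H/2$ we have $Q^{\star,\eta}\le h+(H-h)\ln\frac{1+e}2\le0.82H$. Both actions therefore get plug-in weights in $[e^{0.9H},\,e^{0.9H}+e^{0.82H}]$, and the policy is almost uniform. The optimal policy plays a one with probability $e/(1+e)$. Now apply (1). ∎

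### 4.2 Performance guarantee for $\mathsf{MQ}$

**Theorem 2.** Let Assumptions 1 and 2 and the oracle bound (2) hold, and let $\varepsilon\in(0,1/2]$. There are constants $C,C'$ depending only on $\omega$ such that, if

$$d=\lceil C(m+1)\ln(S/\varepsilon)\rceil\qquad\text{and}\qquad K\ge S^{C'd}\,\mathrm{Est}(K),$$

then Algorithm 1 satisfies

$$\mathbb E\,\mathrm{TV}(\mathbb P_{\hat\pi},\mathbb P_{\pi^\star})\le\varepsilon+\delta,\qquad\mathbb E\big[V^{\star,\eta}-V^{\hat\pi,\eta}\big]\le\eta\,(\varepsilon+\delta H\kappa).$$

In particular, if a finite class $\mathcal F$ with $|\mathcal F|\ge2$ realizes $Z^\star$, or just its first $d$ moments, then $(S/\varepsilon)^{O((m+1)\ln S)}\ln|\mathcal F|$ episodes suffice.

**Beyond coverage.** In Proposition 1, the optimal policy concentrates on trajectories whose total reference probability is $e^{-\Omega(H)}$. The envelope of [1] is $e^{\Omega(H)}$. Theorem 2 gives $H^{O(\log H)}\ln|\mathcal F|$ for every finite realizable class.

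**Dependence on $m$.** Exponential growth in $m$ cannot be avoided. Take $\eta=1$ and pay reward $H$ only after a secret binary password of length $H-1$. Then $m\le6H$ and $V^{\star,\eta}\ge0.3H$, while finding the password takes $\Omega(2^H)$ episodes.

### 4.3 Critics with few outputs need exponentially many episodes

A *sketch of size $s$* is specified by a multiset of $s$ real numbers. For each number $t$ of multiplicity $j$, it records

$$M_{x,y}(t),\ M'_{x,y}(t),\ \dots,\ M^{(j-1)}_{x,y}(t).$$

The point $1$ records $Q^{\star,\eta}$, and a point $t>0$ records $Q^{\star,\eta/t}$. The point $0$ with multiplicity $d+1$ records the first $d$ moments, including the unregularized value of $\pi^{\rm ref}$. A class *realizes* the sketch if it contains the map from $(x,y)$ to these numbers.

In our lower bounds the learner is adaptive and has unlimited computation. It knows $\pi^{\rm ref}$, the rewards and the family of MDPs, but not which member it faces. Each episode starts from an independently drawn prompt. The learner *fails* if, for some member of the family, its output satisfies

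$$V^{\star,\eta}-V^{\hat\pi,\eta}\ge\sqrt H/50$$

with probability at least $1/2$. Both lower bounds hold for every $\omega\in(0,1]$.

**Theorem 3.** Let $H$ exceed an absolute constant, let $\delta\in(0,1)$, and fix any sketch of size at most $(\ln H)/20$. There are two families of deterministic, $(0,\delta)$-regular MDPs with

$$\eta=1,\qquad A,V^{\max}\le H^2/\delta,\qquad\kappa\le\ln H.$$

Each comes with a class $\mathcal F$ that realizes the sketch in all its members and has $\ln|\mathcal F|\le H\ln H$. For $K\le e^{\sqrt H/200}$ episodes:

* **(a)** Every learner fails on the first family.
* **(b)** The second family has at most $e^{H\ln H}$ members. On it, every learner fails that observes a state $x$ only through $\pi^{\rm ref}(x)$ and the predictions $(f(x,\cdot))_{f\in\mathcal F}$.

**The threshold.** Take $\delta=H^{-2}$, so that $S=\mathrm{poly}(H)$ and $\delta H\kappa=o(1)$. Suppose a class of log-size $H\ln H$ realizes the first $O(\log H)$ moments, with a large enough constant. Then Theorem 2 reaches expected suboptimality $1$ in $H^{O(\log H)}$ episodes. By part (a), a sketch of size $(\ln H)/20$ does not suffice even with $e^{\sqrt H/200}$ episodes.

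**The same instances.** Part (a) compares two realizability assumptions. Part (b) compares two kinds of algorithm on one family, using the formalization of model-free access due to Sun et al. [8]. That family is small, so its return distributions also form a small class. Algorithm 1 with exponential weights succeeds on it while observing states only through $\pi^{\rm ref}$ and that class's predictions.

### 4.4 The exponent of $\mathsf{MQ}$ is optimal

**Theorem 4.** Let $H$ exceed an absolute constant. There is a family of at most $e^{H\ln H}$ deterministic, $(0,e^{-\sqrt H/25})$-regular MDPs with a single prompt, $\eta=1$ and $A,V^{\max}\le H^4+1$, on which every learner with $K\le H^{(\ln H)/5}$ episodes fails.

Here $Z^\star$ is realized by a class of log-size at most $H\ln H$. So for $m=0$ and this $\delta$, Theorems 2 and 4 show that the worst-case number of episodes is $S^{\Theta(\log S)}$. Resets do not help in Theorem 4, since any visited state can be reached again by replaying actions.

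## 5 Limitations & Conclusion

Theorem 2 is an asymptotic result. Its constants deteriorate as $\omega\to0$, and the algorithm needs $\omega$ and an upper bound on $m$. Its gains concern graded rewards, and we claim none for a single pass/fail reward.

Theorem 3 uses an inverse-polynomial fraction of irregular prompts. We do not know whether it holds with $\delta=0$. Theorem 4 also uses $\delta>0$.

Unknown transitions, such as the replies of a deterministic tool, are necessary for Theorem 3(a). With known transitions and rewards, $Z^\star$ is determined outright. If only the transitions are known, each candidate $Q^{\star,\eta}$ determines a reward function and hence a candidate $Z^\star$. For pure token concatenation, Theorem 2 therefore applies, but any advantage of distributional over $Q^{\star,\eta}$-realizability must be computational.

Within these limits, the parts of the return distribution that the final policy never uses can reduce the cost of learning from exponential to quasi-polynomial. Logarithmically many of them are necessary and sufficient.

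## Appendix A: Related Works

**On distributional RL,** the closest work is [1], whose model and fixed regression target we adopt. Lyle et al. [9] identify settings where distributional and expected updates coincide, and [2, 3] prove instance-dependent gains. Our sketches are the exponential-polynomial statistics that arise in the study of Bellman closedness [10, 11]. Sun et al. [8] separate model-based from model-free learning exponentially. The successful learner in our separation uses no transition model, only a few more moments of one policy's return. We know of no earlier separation of this kind.

**On KL-regularized RL,** existing guarantees use concentrability [12], Bellman completeness with an eluder dimension [13], or linear soft values with resets and token-level coverage [14]. Wang et al. [15] remove the eluder dimension for contextual bandits. The lower bounds in [14, 16] show that the coverage of the base model can be an obstacle, and Theorem 2 gives a condition under which it is not. The effective horizon [17] is a related explanation of when random rollouts suffice for control. It is based on mean returns.

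**On techniques,** the data collection follows AggreVaTe [18]. The use of complex zeros to detect phase transitions goes back to Yang, Lee and Fisher. For $m=0$, our readout is Barvinok's method [4, 7] applied to estimated moments. Rational approximation of a logarithmic derivative is Baker's idea [19], and (3) is a constrained version that tolerates noise. Interpolation in the presence of a few zeros also appears in [20, 21]. Our lower bounds combine a hidden random walk with two standard devices, moment matching and the one-time pad.

## Appendix B: Proofs

### B.1 Proof of Theorem 2

Set $\alpha=\varepsilon/(4BH^{3/2})$, so that $2B/\alpha\le(S/\varepsilon)^2$. Take $C=2C_1$ and $\xi=(2B)^{-C_2d}$, with the constants of Lemma 5 below.

For score vectors $u,v\in\mathbb R^A$, let $\pi^u\propto\pi^{\rm ref}e^u$. Hoeffding's lemma and the trivial bound give

$$\mathrm{KL}(\pi^u\|\pi^v)=\ln\mathbb E_{\pi^u}e^{v-u}-\mathbb E_{\pi^u}(v-u)\le\min\big\{\tfrac12\|u-v\|_\infty^2,\ 2\|u-v\|_\infty\big\}.$$

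Both the learned and the optimal scores lie in $[0,B]$. Hence $\mathrm{KL}(\pi^k(x)\|\pi^\star(x))\le2B$ at every state. At an irregular state this divergence is at most $\kappa$. At a regular state where every action has moment error at most $\xi$, Lemma 5 bounds it by $\alpha^2/2$.

Define

$$\Delta_k=\mathbb E_{\pi^k}\sum_{h=1}^H\mathbf 1\{x_h\text{ is }m\text{-regular}\}\,\mathrm{KL}\big(\pi^k(x_h)\,\|\,\pi^\star(x_h)\big).$$

The training pair uses a uniform time and a uniform action. So Markov's inequality and (2) give

$$\frac1K\sum_k\mathbb E\Delta_k\le\frac{H\alpha^2}2+\frac{2BHA\,\mathrm{Est}(K)}{\xi^2K}\le H\alpha^2=\Big(\frac{\varepsilon}{4BH}\Big)^2.\tag{4}$$

The second inequality needs $K\ge4AB\,\mathrm{Est}(K)/(\xi\alpha)^2$, which holds for a suitable $C'$.

Let $\tilde\pi^k$ follow $\pi^k$ until it reaches an irregular state, and follow $\pi^\star$ from that state on. The chain rule gives $\mathrm{KL}(\mathbb P_{\tilde\pi^k}\|\mathbb P_{\pi^\star})\le\Delta_k$. By Pinsker's inequality these two laws are within $\sqrt{\Delta_k}$ in total variation. The laws of $\pi^k$ and $\tilde\pi^k$ agree on trajectories with no irregular state. Therefore

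$$\mathrm{TV}(\mathbb P_{\pi^k},\mathbb P_{\pi^\star})\le\delta+\sqrt{\Delta_k},\qquad\mathbb P_{\pi^k}(\text{some state is irregular})\le\delta+\sqrt{\Delta_k}.$$

By (1) and $\kappa\le2B$,

$$\frac{V^{\star,\eta}-V^{\pi^k,\eta}}\eta\le\Delta_k+\delta H\kappa+2BH\sqrt{\Delta_k}.$$

Average over $k$ and apply (4) with Jensen's inequality to obtain both bounds. The statement for finite classes follows from $\mathrm{Est}(K)\le2d\ln|\mathcal F|$. ∎

**Lemma 5 (Stable readout).** There are constants $c_0\in(0,1]$ and $C_1,C_2\ge2$, depending only on $\omega$, with the following property. Let $\alpha\in(0,1]$, $d\ge C_1(m+1)\ln(2B/\alpha)$ and $\xi=(2B)^{-C_2d}$. Let $Z\in[0,V^{\max}]$ be such that $M(t)=\mathbb Ee^{tZ/\eta}$ has at most $m$ zeros in $\Omega$. If $\hat\mu\in[0,1]^d$ is within $\xi$ of the normalized moments of $Z$ in each coordinate, then

$$|\mathsf{Read}(\hat\mu)-\ln M(1)|\le\alpha.$$

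*Proof.* Let $G=M\circ\varphi$ and $L=G'/G$. Then $G(0)=1$ and $\ln M(1)=\int_0^{u_1}L$. Since $|\varphi|<2$, we have $|G|\le e^{2B}$ on the disk.

*Step 1: the true denominator.* Let $a_i$ be the zeros of $G$, and put $U^\star(u)=\prod_i(u-a_i)$. There are at most $m$ of them, so $\|U^\star\|_1\le2^m$.

Since $\operatorname{Re}M(t)>0$ for $|\operatorname{Im}t|<\pi/(2B)$, each zero has $|\operatorname{Im}\varphi(a_i)|\ge\pi/(2B)$. The zeros therefore come in non-real conjugate pairs, and $U^\star$ is positive on the real line.

The map $\varphi$ is Lipschitz on $|u|\le r$ and real on $[0,u_1]$. A zero outside $|u|\le r$ is at distance at least $r-u_1$ from $[0,u_1]$. So every zero is at distance at least $c_0/B$ from $[0,u_1]$, for a suitable $c_0$. Hence $U^\star\ge(c_0/B)^m$ on that interval.

*Step 2: the true numerator.* Factor out the Blaschke product:

$$G(u)=e^{g(u)}\prod_i\frac{u-a_i}{1-\bar a_iu}.$$

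The maximum principle gives $\operatorname{Re}g\le2B$, and $G(0)=1$ gives $\operatorname{Re}g(0)\ge0$. By Carathéodory's coefficient inequality, $|g_j|\le4B$ for $j\ge1$. Thus $|g'|\le4B/(1-r)^2$ on $|u|\le r$. The function

$$W^\star:=U^\star L=(U^\star)'+U^\star\Big(g'+\sum_i\frac{\bar a_i}{1-\bar a_iu}\Big)$$

is analytic in the disk and has modulus at most $\Gamma$ on $|u|=r$. Hence $|W^\star_j|\le\Gamma r^{-j}$ for all $j$.

*Step 3: noise.* Define $\bar G$ like $\hat G$, but with the true moments. It agrees with $G$ through order $d$. The Schwarz lemma gives $|\varphi(u)|\le2|u|$, so $|B\varphi|\le1/3$ on $|u|\le1/(6B)$.

On that small disk, $\hat G$ and $\bar G$ are within $0.4$ of $1$ and within $0.4\xi$ of each other. So $|\ln\hat G-\ln\bar G|\le\xi$ there. Cauchy's estimate gives

$$|\hat L_j-L_j|\le(j+1)(6B)^{j+1}\xi\le\zeta\qquad(j<d).$$

Consequently $U^\star$ and the truncation of $W^\star$ satisfy (3).

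*Step 4: every solution is accurate.* Let $(U,W)$ satisfy (3), and put

$$\Psi=WU^\star-W^\star U=(W-UL)\,U^\star.$$

The first expression gives $|\Psi_j|\le2^{m+1}\Gamma r^{-j}$ for all $j$. The second gives $|\Psi_j|\le2\cdot4^m\zeta$ for $j<d$. On $[0,u_1]$ we obtain

$$\Big|\frac WU-L\Big|=\frac{|\Psi|}{UU^\star}\le\Big(\frac B{c_0}\Big)^{2m}\Big(2d\,4^m\zeta+2^{m+1}\Gamma\,\frac{(u_1/r)^d}{1-u_1/r}\Big).$$

The second term is at most $(2B)^{O(m+1)}(u_1/r)^d$, which is at most $\alpha/2$ for large $C_1$. Since $d\ge m$, the first term is at most $(2B)^{O(d)}\xi$. Since $d\ge\ln(2/\alpha)$, this is at most $\alpha/2$ for large $C_2$.

Now integrate over $[0,u_1]$. Clipping cannot increase the error, because $\ln M(1)\in[0,B]$. ∎

### B.2 A construction shared by both lower bounds

From now on $\eta=1$ and $H$ is sufficiently large. Write

$$\beta(t)=\frac{1+e^t}2,\qquad w=\tanh(t/2),\qquad w_\star=\tanh(1/2)\in(0.46,0.47).$$

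For $t\in\Omega$ we have $|\operatorname{Im}t|<\pi/2$. Hence $\beta(t)\ne0$ and $|w|<1$.

**Lemma 6 (Laws with a prescribed generating function).** Let $q$ be a product of real polynomials, each with constant term $1$ and within $\|\cdot\|_1$-distance $1$ of the constant $1$. For $n\ge\deg q$, there is a law $\mathsf{Law}_n[q]$ on $\{0,\dots,n\}$ with moment generating function $\beta(t)^nq(w)$. Moreover,

$$\mathrm{TV}\big(\mathsf{Law}_n[q],\mathsf{Law}_n[1]\big)\le\sum_{l\ge1}|q_l|\binom nl^{-1/2}.$$

*Proof.* A uniform sign $\sigma$ satisfies $\mathbb E\,e^{t(1+\sigma)/2}=\beta$ and $\mathbb E\,\sigma e^{t(1+\sigma)/2}=\beta w$. For a single factor $f$, give $\deg f$ signs the nonnegative density $\sum_lf_l\,\sigma_1\cdots\sigma_l$ and count the plus signs. Add independent counts for the different factors, and pad with fair bits. This constructs the law.

Let $K_l$ be the average of $\prod_{i\in I}\sigma_i$ over the $l$-subsets $I$ of $[n]$. It depends only on the number of plus signs. Weighting the binomial law by $\sum_lq_lK_l$ gives the generating function $\beta^nq(w)$, so this sum is the density of $\mathsf{Law}_n[q]$. The bound follows from $\mathbb EK_l^2=\binom nl^{-1}$. ∎

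**Polynomials.** Let $a=\lfloor H^{1/4}\rfloor$ and $\gamma=1/a$. Each proof will choose a real polynomial $\rho$ with

$$\rho(0)=1,\qquad\rho(w_\star)=1+\gamma,\qquad\|\rho-1\|_1\le\tfrac12.\tag{5}$$

Put

$$\Xi=\frac{a\rho^2+a+1}{2a+1},\qquad\chi=\frac\Xi\rho=1+\frac{a(\rho-1)(\rho-1-\gamma)}{(2a+1)\rho}.\tag{6}$$

Then $\Xi(0)=1$ and $\|\Xi-1\|_1\le5/8$. Neither $\rho$ nor $\Xi$ vanishes on $|w|\le1$, and $\chi(w_\star)=1$.

**The hidden walk.** The first $T$ steps, where $H/2\le T<H$, pay no reward. During these steps the state shows only the prompt and the past actions. Actions are read modulo $2a+1$, and $\pi^{\rm ref}$ is uniform on $\{0,\dots,2a\}$.

A secret $\theta\in\mathbb Z_{2a+1}^T$ drives two hidden variables. The *height* $N$ starts at $N_0=\lfloor T/(6a)\rfloor$. The *counter* $D\in\{0,\dots,J-1\}$ starts at a value $D_0$ determined by the prompt. At step $h$, if $N>0$:

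* $N$ increases by one if $y_h+\theta_h\in\{1,\dots,a\}$ modulo $2a+1$, and decreases by one otherwise;
* $D$ decreases by one modulo $J$.

Once $N=0$, both variables freeze. An episode *survives* if $N_T>0$.

The rest of the episode will be arranged so that, given the final values $(N,D)$, the return under $\pi^{\rm ref}$ has law

$$\Lambda(N,D)=\mathsf{Law}_n\big[\rho^{N+J-D}\,\Xi^D\big],\qquad n\ge(2T+2J)\deg\rho.$$

The action set is $\{0,\dots,n\}$, and the only reward is the value of the last action. Thus $A=n+1$ and $V^{\max}=n$.

**Lemma 7.** Put $v_0=n\ln\beta(1)+J\ln(1+\gamma)$ and $p=e^{-\sqrt H/144}$.

1. If $D_0\ge T$, the return from any point of the walk has generating function $\beta^n\rho^{N+J}\chi^D$. This function has no zero in $\Omega$.
2. For every $D_0$, the optimal soft value at any point of the walk is $v_0+N\ln(1+\gamma)$.
3. We have $N_0\ln(1+\gamma)\ge\sqrt H/25$, and $\pi^\star$ survives with probability at least $1-e^{-\sqrt H/25}$.
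4. For uniform $\theta$, any fixed action sequence survives with probability at most $p$.

*Proof.* At a step with $N>0$, averaging over $\pi^{\rm ref}$ gives

$$\mathbb E\,\rho^{N'}=\rho^N\,\frac{a\rho+(a+1)\rho^{-1}}{2a+1}=\rho^N\chi.\tag{7}$$

If $D_0\ge T$, the counter never wraps around. Part 1 then follows by backward induction. At $t=1$ we have $\chi=1$, so the same induction works for every $D_0$ and gives part 2.

For part 3, note that $N_0\ln(1+\gamma)\ge(T/(6a)-1)/(2a)\ge\sqrt H/25$. By part 2, the likelihood ratio of a walk under $\pi^\star$ and $\pi^{\rm ref}$ is $(1+\gamma)^{N_T-N_0}$. On $\{N_T=0\}$ this is at most $e^{-\sqrt H/25}$.

For part 4, the increments of the unstopped walk are independent signs with mean at most $-1/(3a)$. Survival requires their sum to exceed its mean by at least $T/(6a)$. Hoeffding's inequality bounds this probability by $e^{-T/(72a^2)}\le p$. ∎

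**Lemma 8.** Draw the MDP at random from the family, with $\theta$ uniform. Suppose the learner's interaction can be coupled with a *null interaction*, independent of $\theta$, so that the two agree with probability at least $3/4$. Then the learner fails.

*Proof.* The output of the null interaction is independent of $\theta$, and the states seen during the walk do not depend on $\theta$. By Lemma 7(4), the survival probability of that output has mean at most $p$. It exceeds $1/(4T)$ with probability at most $4Tp\le1/4$.

So with probability at least $1/2$, the real output $\hat\pi$ survives with probability at most $1/(4T)$. Since $N_T\le2T$, Lemma 7(2) gives

$$V^{\hat\pi,\eta}\le v_0+\mathbb E_{\hat\pi}[N_T]\ln(1+\gamma)\le v_0+\tfrac12\ln(1+\gamma).$$

The optimal value is $v_0+N_0\ln(1+\gamma)$. By Lemma 7(3), the gap is at least $\sqrt H/50$. Averaging yields a fixed member of the family on which this happens with probability at least $1/2$. ∎

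### B.3 Proof of Theorem 3

We choose $\rho$ so that the sketch cannot see the counter. The counter then acts as a one-time pad for the time at which the walk ended.

**Choosing $\rho$.** Append the points $0$ and $1$ to the sketch, obtaining a multiset $t_1,\dots,t_s$ with $s\le(\ln H)/20+2$. Put $w_i=\tanh(t_i/2)$ and $\nu(w)=\prod_i(w-w_i)$.

By Chebyshev's theorem, a monic polynomial of degree $s$ has maximum modulus at least $2(0.3/4)^s$ on an interval of length $0.3$. So some $\tau\in[0.1,0.4]$ satisfies $\prod_i\big|\tau-|w_i|\big|\ge14^{-s}$. Hence $|\nu|\ge14^{-s}$ on the circle of radius $\tau$. Define the Hermite interpolant

$$\psi(w)=\frac1{2\pi i}\oint_{|u|=\tau}\frac{\nu(u)-\nu(w)}{\nu(u)(u-w)}\,du.$$

This is a real polynomial of degree less than $s$. Off the circle,

$$\psi(w)=\mathbf 1\{|w|<\tau\}-\frac{\nu(w)}{2\pi i}\oint_{|u|=\tau}\frac{du}{\nu(u)(u-w)}.$$

Thus $1-\psi$ vanishes at the nodes inside the circle, and $\psi$ vanishes at the nodes outside, in both cases with full multiplicity. The same formula gives $|\psi|\le28^s$ on $|w|=1$. Therefore

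$$\|1-\psi\|_1\le1+s\,28^s\le56^s\le a/2,$$

where the last step uses $(\ln56)/20<1/4$.

Set $\rho=1+\gamma(1-\psi)$. Since $0<\tau<w_\star$, this satisfies (5). By (6), $\chi-1$ is a constant multiple of $\psi(1-\psi)/\rho$. So it vanishes at every node with full multiplicity.

**The MDPs.** Take $T=H-1$, $J=\lceil T/\delta\rceil$ and $n=(2T+2J)s$. Then $n+1\le H^2/\delta$. The last state displays $(N_T,D_T)$, and $\pi^{\rm ref}$ at that state is $\Lambda(N_T,D_T)$.

* In the first family, the prompt is a uniform pair $(i,j)\in[4^H]\times\mathbb Z_J$. Its counter is $D_0=j+\mathrm{pad}(i)$ modulo $J$, where $\mathrm{pad}:[4^H]\to\mathbb Z_J$ is an unknown table.
* In the second family, the prompt is a uniform $j\in\mathbb Z_J$ and $D_0=j$. Its members are indexed by $\theta$ alone.

In every member of either family, $D_0<T$ has probability $T/J\le\delta$. Last states are always $0$-regular, because the return after the last action is constant. So Lemma 7(1) gives $(0,\delta)$-regularity. During the walk, Lemma 7(2) shows that each action in the support of $\pi^{\rm ref}$ has optimal probability at least $1/(6a)$. Hence $\kappa\le\ln H$.

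**Realizability.** Consider generating functions only up to the derivatives recorded by the sketch. In this sense $\chi$ equals $1$. By (7) and backward induction, the return from any point of the walk has the same sketch as $\beta^n\rho^{N+J}$. This holds whether or not the counter wraps around.

The sketch of a state-action pair in the walk is therefore a function of $\theta$ and the actions only. At the last step it is a function of the last action. These maps form a class $\mathcal F$ indexed by $\theta$, with $\ln|\mathcal F|\le T\ln(2a+1)\le H\ln H$.

**Indistinguishability.** In the null interaction, the last state of each episode displays height $0$ and a fresh uniform counter.

For (a), draw the table uniformly. Suppose an episode's index $i$ has not appeared before. Condition on $\theta$, the past, the prompt and the actions of the walk. Then $D_0$ is uniform, and so is $D_T$. The real and null interactions can thus be coupled until an index repeats or an episode survives.

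The null actions are independent of $\theta$. By Lemma 7(4), the coupling breaks with probability at most $K^24^{-H}+Kp\le1/4$.

For (b), neither $\pi^{\rm ref}$ nor the predictions of $\mathcal F$ reveal $j$ during the walk. At the last state they reveal at most $(N_T,D_T)$. So $D_0$ is again fresh and unobserved, and the coupling breaks with probability at most $Kp\le1/4$.

Lemma 8 completes both parts. ∎

### B.4 Proof of Theorem 4

Here the counter is hidden by matching many moments.

Take a single prompt, $T=\lceil H/2\rceil$, $J=T+1$, $D_0=T$ and $n=H^4$. Set

$$\ell=\Big\lfloor\frac{\ln(a/2)}{\ln(1/w_\star)}\Big\rfloor\ge\frac{\ln H}4,\qquad\rho(w)=1+\gamma\,(w/w_\star)^\ell.$$

This satisfies (5).

**The laws at height zero are close.** The polynomial $q=\rho^{J-D}\Xi^D$ has nonnegative coefficients and degree at most $H^2$. For $l\le H^2$ we have $\binom nl\ge(n/l)^l\ge H^{2l}$. Also $\rho(1/H)$ and $\Xi(1/H)$ are at most $1+H^{-\ell}$. Lemma 6 gives

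$$\mathrm{TV}\big(\Lambda(0,D),\mathsf{Law}_n[1]\big)\le q(1/H)-1\le(1+H^{-\ell})^J-1\le2H^{1-\ell}.$$

So the pointwise minimum of the $J\le H$ laws $\Lambda(0,D)$ has mass at least $1-2H^{2-\ell}$.

Let $b$ be the largest integer with $2^{-b}\ge2H^{2-\ell}$. Then $b=\Theta(\ln^2H)$, and there are probability laws $\Lambda_\circ$ and $\Lambda_D$ such that

$$\Lambda(0,D)=(1-2^{-b})\Lambda_\circ+2^{-b}\Lambda_D\qquad\text{for every }D.\tag{8}$$

**The MDPs.** After the walk come $H-1-T\ge b$ steps with no reward. In these steps actions are read modulo $2$, $\pi^{\rm ref}$ is uniform on $\{0,1\}$, and the state shows only the past actions. The first $b$ of these bits are compared with a second secret $\vartheta\in\{0,1\}^b$. The last state has one of three forms.

* If the episode survived, it displays $(N_T,D_T)$, and $\pi^{\rm ref}=\Lambda(N_T,D_T)$.
* If it did not survive and the bits match $\vartheta$, it displays $(0,D_T)$, and $\pi^{\rm ref}=\Lambda_{D_T}$.
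* Otherwise it displays a blank, and $\pi^{\rm ref}=\Lambda_\circ$.

By (8), the return law at the end of the walk is $\Lambda(N_T,D_T)$, as Lemma 7 requires. The family is indexed by $(\theta,\vartheta)$ and has at most $e^{H\ln H}$ members.

All states of the walk are $0$-regular by Lemma 7(1). On a surviving trajectory the later states are also $0$-regular, since the extra bits have no effect there. Lemma 7(3) therefore gives $(0,e^{-\sqrt H/25})$-regularity.

**Indistinguishability.** Let the null interaction always display a blank. For uniform $(\theta,\vartheta)$, a fixed action sequence reaches a non-blank last state with probability at most $p+2^{-b}\le p+4H^{2-\ell}$. Since $K\le H^{(\ln H)/5}$ and $\ell\ge(\ln H)/4$, the real and null interactions differ with probability at most

$$K\big(p+4H^{2-\ell}\big)\le\tfrac14.$$

Lemma 8 completes the proof. ∎
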